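\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Id}{\mathbf 1}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\clQ}{\mathcal Q}
\newcommand{\clU}{\mathcal U}
\newcommand{\clL}{\mathcal L}
\newcommand{\clZ}{\mathcal Z}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Delayed inputs and unforeseen absorption]{Stabilization of nonautonomous parabolic equations with delayed inputs and unforeseen absorption}
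\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A predictor compensating an input delay~$\tau$ in a nonautonomous equation needs the coefficients~$\tau$ time units in advance. We determine what can be achieved when the reaction coefficient cannot be forecast. We consider scalar reaction--convection--diffusion equations with bounded coefficients in a bounded polyhedral domain, under Dirichlet or Neumann conditions. The convection and a lower bound for the reaction coefficient are known for all times, and define a free dynamics with upper Bohl exponent~$\beta$. The rest of the reaction is a nonnegative absorption of unrestricted size, whose future is unknown. We prove that the infimum of the growth exponents which a causal controller can guarantee is~$\beta-\tau^{-1}\ln2$. Thus, for~$\beta>0$, uniform exponential stabilization is possible if and only if the delay is shorter than the doubling time of the free dynamics. The lower bound holds for all deterministic controllers, including nonlinear ones with memory. It is approached by a linear predictor-based output feedback, with finitely many actuators and sensors spread finely enough over the domain. We also treat partial forecasts and unknown dissipative nonlinearities, and give two-sided bounds for the threshold when the size of the absorption is restricted.
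\end{abstract}

\maketitle

\section{Introduction}
An input which acts with a delay~$\tau>0$ is usually computed from a prediction of the state, obtained at time~$t$ by solving the equation on~$(t,t+\tau)$. Kunisch and Rodrigues~\cite{KunRod25} have shown that in this way every delay can be compensated for nonautonomous linear parabolic equations, with finitely many actuators and sensors. They have also shown that without prediction there can be a threshold: for~$\dot y(t)=\rho y(t)+\kappa y(t-\tau)$ with~$\rho>0$, no nominally stabilizing gain~$\kappa$ remains stabilizing if~$\tau\ge\rho^{-1}$.

In the nonautonomous case, the predictor uses the coefficients at times which have not yet come. This leads to the question studied here. \emph{What is the delay threshold if any controller is allowed, but the reaction coefficient cannot be forecast?}

We consider, for a starting time~$s\ge0$, the scalar equation
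\begin{equation}\label{sys}
\dot y+Ay+\Arc y+qy=f,\qquad y(s)=y_0\in H\coloneqq L^2(\Omega),
\end{equation}
with~$A=-\nu\Delta+\Id$ and~$\Arc=a\Id+b\cdot\nabla$. The forcing is a delayed input, $f(t)=Bu(t-\tau)$, and vanishes for~$t<s+\tau$. The functions~$a(x,t)$ and~$b(x,t)$ are known for all times. The true reaction coefficient is~$a+q$, where the \emph{absorption}~$q$ belongs to
\[
\clQ_\delta\coloneqq\{q\in L^\infty(\Omega\times\bbR_+)\mid 0\le q\le\delta\},\qquad 0<\delta\le\infty.
\]
The main case is~$\delta=\infty$, in which only the lower bound~$a$ for the reaction coefficient is known beforehand. At time~$t$, the controller may use~$q$ up to time~$t+\theta$, where~$\theta\in[0,\tau)$ is the forecast horizon. We write
\[
\ell\coloneqq\tau-\theta>0
\]
for the part of the delay which the forecast does not cover. Without a forecast, $\ell=\tau$.

\subsection{On the novelties}
Let~$\beta$ be the upper Bohl exponent of~\eqref{sys} with~$q=0$ and~$f=0$. The main result, Theorem~\ref{T:main}, states that the infimum of the exponents~$\gamma$ for which some controller guarantees $\norm{y(t)}H\le D\rme^{\gamma(t-s)}\norm{y_0}H$, for all~$s$, $y_0$, and~$q\in\clQ_\infty$, is
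\begin{equation}\label{formula}
\gamma_*=\beta-\frac{\ln2}{\ell}.
\end{equation}
Hence uniform exponential stabilization is possible exactly when~$\beta\ell<\ln2$. The domain, the boundary conditions, and the known coefficients enter only through~$\beta$.

The lower bound in~\eqref{formula} holds for nonlinear controllers with memory which see the whole state and act on the whole domain. Every exponent above~$\gamma_*$ is achieved by a linear feedback with an explicit gain, using sufficiently many indicator functions as actuators and sensors. It needs no observer and, for~$\theta=0$, no information on~$q$ at all. Neither the number of devices nor the constant~$D$ depends on the size of~$q$. For this reason the same feedback also works for unknown nonlinearities which satisfy a sign condition, with no growth restriction.

Predictor feedback goes back to~\cite{ManOlb79,Artstein82}. For autonomous parabolic equations with known coefficients we refer to~\cite{Krstic09,PriTre19,DjeTakVal22,LhaPri22}. A globally Lipschitz nonlinearity is treated in~\cite{KatzFridman}, in one dimension and with a single boundary actuator. The work closest to our question that we know of is that of Katsanikakis and Bekiaris-Liberis~\cite{KatBek25}, on finite-dimensional switched systems whose future switching signal is unknown. They use averaged predictors, and obtain sufficient conditions which require the modes to be close to each other, depending on the delay. Here the condition is necessary and sufficient, and the unknown coefficient is not small. We are not aware of an earlier version of~\eqref{formula}, even for a scalar ordinary differential equation.

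Exact limits valid for all feedback laws were studied, for unknown nonlinearities in discrete time, by Xie and Guo~\cite{XieGuo00}. The bounds in~\cite{MidMil07} concern a different problem, in which the plant is known, the delay is unknown, and the controller is linear and time-invariant. The doubling time also appears in~\cite{KhoTalCorFra}, where it marks a transition in the bit rate needed for event-triggered control of a known plant.

\subsection{Destabilizing effect of absorption}
Absorption can only reduce a positive free solution, but it also spoils inputs which have already been sent. Suppose that every~$\ell$ time units a strong pulse of absorption may or may not wipe out the state. An input meant to cancel the state will recreate it, with the opposite sign, if the pulse occurs. The best compromise is to cancel one half of the state, which suggests the rate~$\ell^{-1}\ln2$. Section~\ref{S:lower} turns this into a proof.

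\subsection{Prediction and absorbed mass}
To see why that rate can be approached, consider $\dot y=\beta y-qy+f$ in~$\bbR$, with~$\beta>0$. Take~$f=-\lambda p$, where~$p(t)$ is the prediction of~$y(t)$ computed as if~$q$ vanished on~$(t-\ell,t)$. Then
\[
\tfrac{\mathrm d}{\mathrm dt}|y|\le(\beta-\lambda)|y|-q|y|+\lambda\int_{t-\ell}^t\rme^{\beta(t-r)}q(r)|y(r)|\rmd r.
\]
After integration in time, the term~$-q|y|$ compensates the prediction error, whatever the size of~$q$, if $\lambda\beta^{-1}(\rme^{\beta\ell}-1)\le1$. This is compatible with~$\lambda>\beta$ precisely when~$\rme^{\beta\ell}<2$.

For~\eqref{sys} we carry out this balance in~$L^1(\Omega)$, with a nonnegative solution of an adjoint equation as a weight. The tools are Kato's inequality~\cite{Kato72}, $L^1$-estimates of absorption terms as in~\cite{BreStr73}, and dual weights as in the relative entropy method~\cite{MicMisPer05}. The remaining difficulty is to pass to finitely many actuators, which cover only a fraction of the domain, with no loss in the constant~$\ln2$ and no bound on~$q$. The order structure is essential: the result fails if~$q(t)$ is merely an operator with~$(q(t)z,z)_H\ge0$.

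\subsection{Contents}
Section~\ref{S:assum} contains the assumptions and the construction of the weight. The lower bound is proved in Section~\ref{S:lower}, and the feedback is analyzed in Section~\ref{S:stab}. The main theorem and its consequences are in Section~\ref{S:threshold}. Section~\ref{S:sat} discusses the placement of the devices and an example, and Section~\ref{S:concl} lists what remains open. The counterexample with operator-valued~$q$ is in the Appendix.

\section{Assumptions and auxiliary results}\label{S:assum}
Norms are denoted by~$\norm{\cdot}{X}$. The symbol~$|z|$ denotes the pointwise absolute value of a function, and~$|\omega|$ the measure of a set. We put~$\sgn0\coloneqq0$.

\subsection{Assumptions}
The first two assumptions are in force throughout.

\begin{assumption}\label{A:dom}
The set~$\Omega\subset\bbR^d$, $d\ge1$, is a bounded polyhedral Lipschitz domain and~$\nu>0$. Either~$V=H^1_0(\Omega)$ or~$V=H^1(\Omega)$, with scalar product $(z,w)_V\coloneqq\nu(\nabla z,\nabla w)_{H^d}+(z,w)_H$, and $\langle Az,w\rangle_{V',V}\coloneqq(z,w)_V$.
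\end{assumption}

\begin{assumption}\label{A:coef}
We have $a\in L^\infty(\Omega\times\bbR_+)$ and $b\in L^\infty(\Omega\times\bbR_+)^d$. In particular, $\norm{\Arc(t)z}H\le C_{\rm rc}\norm zV$ for a constant~$C_{\rm rc}$ and almost every~$t$.
\end{assumption}

Solutions of~\eqref{sys} are understood in the weak sense: on bounded time intervals, $y$ is square integrable with values in~$V$, and~$\dot y$ with values in~$V'$. They are continuous with values in~$H$. We denote by~$U_q(t,r)$ the evolution operator of~\eqref{sys} with~$f=0$, and put~$U\coloneqq U_0$. The upper Bohl exponent is
\[
\beta\coloneqq\inf\Bigl\{\gamma\in\bbR\Bigm|\sup_{t\ge r\ge0}\rme^{-\gamma(t-r)}\norm{U(t,r)}{\clL(H)}<\infty\Bigr\}<\infty.
\]

\begin{definition}\label{D:strat}
A \emph{strategy} on~$\clQ_\delta$ assigns to each $(s,y_0,q)\in[0,\infty)\times H\times\clQ_\delta$ a forcing $f\in L^2_{\rm loc}([s,\infty);V')$ such that:
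\begin{enumerate}[label=(\alph*)]
\item $f=0$ on~$(s,s+\tau)$;
\item for each~$t\ge s$, the restriction of~$f$ to~$(s,t+\ell)$ depends on~$q$ only through the restriction of~$q$ to~$\Omega\times(0,t)$.
\end{enumerate}
The strategy \emph{achieves} the exponent~$\gamma\in\bbR$ if there is~$D\ge1$ such that the solutions of~\eqref{sys} satisfy
\[
\norm{y(t)}H\le D\rme^{\gamma(t-s)}\norm{y_0}H\quad\text{for all}\quad t\ge s\ge0,\ y_0\in H,\ q\in\clQ_\delta.
\]
We call~\eqref{sys} \emph{stabilizable on}~$\clQ_\delta$ if some strategy achieves a negative exponent.
\end{definition}

No linearity or continuity is required. Every well-posed deterministic control law, in which~$u(t)$ is computed from~$(a,b)$, from the state up to time~$t$, and from~$q$ up to time~$t+\theta$, defines a strategy.

The next assumption is needed only for the construction of the feedback. The volume fractions~$v_1,v_2\in(0,1]$ are fixed, while~$h>0$ will be taken small.

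\begin{assumption}\label{A:dev}
Up to a null set, $\Omega$ is the disjoint union of finitely many open convex cells~$O_i$ of diameter at most~$h$. The actuator supports $\omega_1^1,\dots,\omega_m^1$ are pairwise disjoint nonempty open sets, each contained in a cell, and so are the sensor supports $\omega^2_1,\dots,\omega^2_{m'}$. Their unions $\omega^1\coloneqq\bigcup_j\omega_j^1$ and $\omega^2\coloneqq\bigcup_j\omega_j^2$ satisfy
\[
|\omega^1\cap O_i|=v_1|O_i|,\qquad|\omega^2\cap O_i|\ge v_2|O_i|,\qquad\text{for all }i.
\]
\end{assumption}

We set $Bu\coloneqq\sum_ju_j1_{\omega_j^1}$, and denote by~$P_\clU$ the orthogonal projection in~$H$ onto the range of~$B$. The output is $Wz\coloneqq(\int_{\omega_j^2}z\rmd x)_{j=1}^{m'}$. Finally, $Jz$ is the function which equals, on each cell~$O_i$, the mean of~$z$ over~$\omega^2\cap O_i$. Note that~$Jz$ is determined by~$Wz$. Feedback based on local averages has been used, without delays, in~\cite{AzoTit14,KunRodWal21}.

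\subsection{Auxiliary results}
We begin with standard estimates. What matters is that the constant does not depend on~$q$.

\begin{lemma}\label{L:reg}
Let~$0\le r<t\le r+T$, $q\in\clQ_\infty$, and~$f\in L^2((r,t);H)$. Let~$z$ solve $\dot z+Az+\Arc z+qz=f$ on~$(r,t)$. Then, with~$C$ depending only on~$T$ and~$C_{\rm rc}$,
\begin{align}
\norm z{L^\infty((r,t);H)}+\norm z{L^2((r,t);V)}&\le C\bigl(\norm{z(r)}H+\norm f{L^1((r,t);H)}\bigr),\label{energy}\\
\norm{z(t)}V&\le C\bigl((t-r)^{-\frac12}\norm{z(r)}H+\norm f{L^2((r,t);H)}\bigr)\quad\text{if }q=0,\label{smooth}\\
\norm{U(t,r)w-w}H&\le C(t-r)^{\frac12}\norm wV\quad\text{for }w\in V.\label{holder}
\end{align}
Moreover, $U(t,r)$ and~$\rme^{-tA}$ map nonnegative functions to nonnegative functions.
\end{lemma}
\begin{proof}
Testing with~$z$ and using~$q\ge0$ gives
\[
\tfrac{\mathrm d}{\mathrm dt}\norm zH^2+\norm zV^2\le C_{\rm rc}^2\norm zH^2+2\norm fH\norm zH,
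\]
and~\eqref{energy} follows. For~$q=0$ we write
\[
z(t)=\rme^{-(t-r)A}z(r)+\int_r^t\rme^{-(t-r')A}g(r')\rmd r',\qquad g\coloneqq f-\Arc z.
\]
By expansion in eigenfunctions of~$A$, the integral has~$V$-norm at most~$\norm g{L^2((r,t);H)}$ and~$H$-norm at most $(t-r)^{1/2}\norm g{L^2((r,t);H)}$. Likewise, $\norm{\rme^{-tA}w}V\le t^{-1/2}\norm wH$ and $\norm{\rme^{-tA}w-w}H\le t^{1/2}\norm wV$. Estimating~$g$ by~\eqref{energy}, we obtain~\eqref{smooth} and~\eqref{holder}. The last claim is the weak maximum principle, obtained by testing with the negative part of the solution.
\end{proof}

For~$\mu>\max\{\beta,0\}$, we define the weight
\begin{equation}\label{psi}
\psi(t)\coloneqq\int_t^\infty\rme^{-\mu(r-t)}U(r,t)^*1_\Omega\rmd r,\qquad t\ge0.
\end{equation}

\begin{lemma}\label{L:psi}
The function~$\psi$ is a nonnegative weak solution of
\begin{equation}\label{psi-eq}
-\dot\psi+A\psi+\Arc^*\psi+\mu\psi=1_\Omega,
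\end{equation}
and it satisfies
\begin{gather}
\sup_{t\ge0}\bigl(\norm{\psi(t)}H+\norm\psi{L^2((t,t+\tau);V)}\bigr)<\infty,\label{psi-bd}\\
(\psi(t),|U(t,r)z|)_H\le\rme^{\mu(t-r)}(\psi(r),|z|)_H,\qquad t\ge r\ge0,\quad z\in H.\label{psi-contr}
\end{gather}
Further, for every~$\varepsilon>0$ there is~$C_\varepsilon$ such that
\begin{equation}\label{psi-int}
\norm zH\le\varepsilon\norm zV+C_\varepsilon(\psi(t),|z|)_H,\qquad t\ge0,\quad z\in V.
\end{equation}
\end{lemma}
\begin{proof}
Since~$\mu>\beta$, the integral~\eqref{psi} converges and is bounded in~$H$ uniformly in~$t$. It is nonnegative, because~$U(r,t)$, and hence its adjoint, preserves nonnegativity. For~$t\ge r$ we have
\begin{equation}\label{psi-duh}
\psi(r)=\rme^{-\mu(t-r)}U(t,r)^*\psi(t)+\int_r^t\rme^{-\mu(r'-r)}U(r',r)^*1_\Omega\rmd r'.
\end{equation}
This is Duhamel's formula for the backward equation~\eqref{psi-eq}. As $\langle\Arc^*\psi,\psi\rangle_{V',V}=(\psi,\Arc\psi)_H$, the energy estimate holds for that equation as well, and gives~\eqref{psi-bd}. By~\eqref{psi-duh}, $U(t,r)^*\psi(t)\le\rme^{\mu(t-r)}\psi(r)$. Together with $|U(t,r)z|\le U(t,r)|z|$, this gives~\eqref{psi-contr}.

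Let~$z\in V$ and~$0<\eta\le1$. Applying~\eqref{holder} to~$|z|$, which has the same~$V$-norm as~$z$, we find
\[
(\psi(t),|z|)_H\ge\rme^{-\mu\eta}\int_t^{t+\eta}(1_\Omega,U(r,t)|z|)_H\rmd r\ge\eta\rme^{-\mu\eta}\bigl(\norm z{L^1(\Omega)}-C\eta^{\frac12}\norm zV\bigr),
\]
with~$C$ independent of~$t$, $\eta$, and~$z$. The inclusion~$V\subset H$ is compact, so Ehrling's lemma gives~$C'$ with $\norm zH\le\frac\varepsilon2\norm zV+C'\norm z{L^1(\Omega)}$. Choosing~$\eta$ with $C'C\eta^{1/2}\le\frac\varepsilon2$, we obtain~\eqref{psi-int}.
\end{proof}

The next result is Kato's inequality with the weight~$\psi$.

\begin{lemma}\label{L:kato}
Let~$y$ solve~\eqref{sys} on~$(s,T)$, with~$q\in\clQ_\infty$ and~$f\in L^2((s,T);H)$. Then
\[
\int_s^T(\psi,q|y|)_H\rmd t\le(\psi(s),|y_0|)_H+\int_s^T\bigl(\mu(\psi,|y|)_H+(\psi,\sgn(y)f)_H\bigr)\rmd t.
\]
\end{lemma}
\begin{proof}
Let~$z\in V$ with~$Az\in H$, and let~$0\le\phi\in V$. From $\sgn(z)\rme^{-\varepsilon A}z\le\rme^{-\varepsilon A}|z|$ we get
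\[
(|z|-\rme^{-\varepsilon A}|z|,\phi)_H\le(\sgn(z)(z-\rme^{-\varepsilon A}z),\phi)_H.
\]
Dividing by~$\varepsilon$ and letting~$\varepsilon\searrow0$ gives
\begin{equation}\label{kato-ell}
(|z|,\phi)_V\le(\sgn(z)Az,\phi)_H.
\end{equation}
Since $\dot y+Ay\in L^2((s,T);H)$, both~$\dot y$ and~$Ay$ belong to~$L^2((s',T);H)$ for every~$s'>s$. The chain rule gives $\partial_t|y|=\sgn(y)\dot y$ and $\Arc|y|=\sgn(y)\Arc y$. Thus~$(\psi,|y|)_H$ is absolutely continuous on~$[s',T]$ and, by~\eqref{psi-eq} and~\eqref{kato-ell},
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}(\psi,|y|)_H&=(\psi,|y|)_V+(\psi,\Arc|y|)_H+(\mu\psi-1_\Omega,|y|)_H\\
&\quad+(\psi,\sgn(y)(f-Ay-\Arc y-qy))_H\\
&\le\mu(\psi,|y|)_H-(\psi,q|y|)_H+(\psi,\sgn(y)f)_H.
\end{align*}
We integrate over~$(s',T)$, drop $(\psi(T),|y(T)|)_H\ge0$, and let~$s'\searrow s$.
\end{proof}

If~$v_1<1$, the function~$v_1^{-1}P_\clU p$ approximates~$p$ only weakly as~$h\to0$, and in Lemma~\ref{L:kato} it will be multiplied by the discontinuous function~$\sgn(y)$. A one-sided estimate nevertheless holds.

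\begin{lemma}\label{L:dev}
Let Assumption~\ref{A:dev} hold. Then $\norm J{\clL(H)}\le v_2^{-1/2}$ and, for all~$z,p,\phi\in V$ with~$\phi\ge0$,
\begin{align}
\norm{Jz-z}H&\le Ch\norm zV,\label{sens}\\
-v_1^{-1}(\phi,\sgn(z)P_\clU p)_H&\le(\phi,|z-p|-|z|)_H+Ch\norm\phi V\bigl(\norm zV+\norm pV\bigr),\label{act}
\end{align}
where~$C$ depends only on~$\nu$, $v_1$, and~$v_2$.
\end{lemma}
\begin{proof}
Let~$\overline z$ be the function which equals, on each cell, the mean of~$z$ over that cell. The Poincar\'e constant of a convex set is at most its diameter divided by~$\pi$; see~\cite{PayWei60,Bebendorf03}. Hence $\norm{z-\overline z}H\le\nu^{-1/2}h\norm zV$. The bound for~$J$ follows from the Cauchy--Schwarz inequality, and~\eqref{sens} follows from $Jz-z=(J-\Id)(z-\overline z)$.

Since $P_\clU\overline p=1_{\omega^1}\overline p$, we have in the same way $\norm{P_\clU p-1_{\omega^1}p}H\le Ch\norm pV$. Put $g\coloneqq|z-p|-|z|$. Then $-\sgn(z)p\le g$ pointwise, and $\norm gV\le2\norm zV+\norm pV$. Therefore
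\[
-v_1^{-1}(\phi,\sgn(z)P_\clU p)_H\le(\phi,g)_H+\int_\Omega(v_1^{-1}1_{\omega^1}-1)\phi g\rmd x+Ch\norm\phi H\norm pV.
\]
The function $v_1^{-1}1_{\omega^1}-1$ is bounded by~$v_1^{-1}$ and has mean zero on each cell. So in the integral we may replace~$\phi g$ by
$\phi g-\overline\phi\,\overline g=(\phi-\overline\phi)g+\overline\phi(g-\overline g)$.
The integral is thus at most $Ch\norm\phi V\norm gV$, which proves~\eqref{act}.
\end{proof}

\section{Destabilizing effect of unforeseen absorption}\label{S:lower}
We start with a scalar equation. Complex values are allowed for use in the Appendix. Fix~$s\ge0$ and~$0<\sigma\le\ell/2$. A \emph{pulse} is a nonzero function $\chi\in L^\infty(\bbR;\bbC)$ which vanishes outside~$(0,\sigma)$ and satisfies~$\operatorname{Re}\chi\ge0$. For a sequence $\xi=(\xi_n)_{n\ge0}$ in~$\{0,1\}$, we put
\begin{equation}\label{pulses}
t_n\coloneqq s+n(\ell-\sigma),\qquad q_\xi(t)\coloneqq\sum_{n\ge0}\xi_n\chi(t-t_n),\qquad\kappa\coloneqq1-\exp\Bigl(-\int_0^\sigma\chi\rmd t\Bigr).
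\end{equation}
Note that $t_n+\sigma\le t_{n+1}$ and $t_{n+1}+\sigma=t_n+\ell$.

\begin{lemma}\label{L:scalar}
For each~$\xi$, let $g_\xi\in L^1_{\rm loc}([s,\infty);\bbC)$ vanish on~$(s,s+\ell)$. Suppose that, for each~$n$, its restriction to~$(s,t_n+\ell)$ depends only on~$\xi_0,\dots,\xi_{n-1}$. Given~$z_0\in\bbC$, let~$z_\xi$ solve
\[
\dot z_\xi=-q_\xi z_\xi+g_\xi,\qquad z_\xi(s)=z_0.
\]
Then there exists~$\xi$ such that
\begin{equation}\label{scalar-low}
\norm\chi{L^1(\bbR)}\max_{t\in[t_n,t_n+\sigma]}|z_\xi(t)|\ge|\kappa|\Bigl(\frac{|\kappa|}2\Bigr)^n|z_0|\qquad\text{for all }n\ge0.
\end{equation}
\end{lemma}
\begin{proof}
On~$[s,t_n+\sigma]$ the solution depends only on the word~$\xi_0\cdots\xi_n$, so we may index it by that word. For a word~$\alpha$ of length~$n$, let
\[
d(\alpha)\coloneqq z_{\alpha0}(t_n+\sigma)-z_{\alpha1}(t_n+\sigma).
\]
For the empty word we have~$d(\emptyset)=\kappa z_0$.

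The four solutions~$z_{\alpha ij}$, $i,j\in\{0,1\}$, have the same forcing up to time~$t_n+\ell=t_{n+1}+\sigma$. Hence, on $[t_n+\sigma,t_{n+1}+\sigma]$, the difference $w_j\coloneqq z_{\alpha0j}-z_{\alpha1j}$ solves
\[
\dot w_j=-j\chi(t-t_{n+1})w_j,\qquad w_j(t_n+\sigma)=d(\alpha).
\]
Its final value is~$(1-\kappa)^jd(\alpha)$. It follows that
\[
d(\alpha0)-d(\alpha1)=w_0(t_{n+1}+\sigma)-w_1(t_{n+1}+\sigma)=\kappa d(\alpha).
\]
So $|d(\alpha i)|\ge\frac{|\kappa|}2|d(\alpha)|$ for at least one~$i\in\{0,1\}$. Choosing such a letter at each step, we obtain a sequence~$\xi$ with
\[
|d(\xi_0\cdots\xi_{n-1})|\ge|\kappa|(|\kappa|/2)^n|z_0|\qquad\text{for all }n\ge0.
\]
Finally, let $\alpha=\xi_0\cdots\xi_{n-1}$. On~$[t_n,t_n+\sigma]$, the function $w\coloneqq z_{\alpha0}-z_{\alpha1}$ satisfies~$w(t_n)=0$ and
\[
\dot w=\chi(t-t_n)z_{\alpha1}=-\chi(t-t_n)w+\chi(t-t_n)z_{\alpha0}.
\]
As~$\operatorname{Re}\chi\ge0$, these two identities give $|d(\alpha)|\le\norm\chi{L^1(\bbR)}\max_{[t_n,t_n+\sigma]}|z_{\alpha i}|$ for~$i=1$ and for~$i=0$, respectively. Taking~$i=\xi_n$ proves~\eqref{scalar-low}.
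\end{proof}

\begin{theorem}\label{T:lower}
Let~$0<\delta\le\infty$ and~$0<\sigma\le\ell/2$. Let~$\chi$ be a real pulse with~$0\le\chi\le\delta$, and put
\[
\overline\mu\coloneqq\frac1{\ell-\sigma}\ln\frac2\kappa,
\]
with~$\kappa$ as in~\eqref{pulses}.
\begin{enumerate}[label=\rm(\roman*)]
\item If a strategy on~$\clQ_\delta$ achieves the exponent~$\gamma$, then~$\gamma\ge\beta-\overline\mu$.
\item Let~$(a,b)$ be periodic in time, and let~$s=0$. For every strategy on~$\clQ_\delta$ and every~$y_0\in H$ which is positive almost everywhere, there is~$\xi$ such that the solution with~$q=q_\xi$ satisfies $\limsup_{t\to\infty}t^{-1}\ln\norm{y(t)}H\ge\beta-\overline\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume~$\beta>-\infty$. Each~$q_\xi$ belongs to~$\clQ_\delta$ and is constant in space. Given~$(s,y_0)$, let~$f_\xi$ and~$y_\xi$ be the corresponding forcing and solution. Let~$\phi$ solve $-\dot\phi+A\phi+\Arc^*\phi=0$ on an interval with left endpoint~$s$. On that interval, $z_\xi\coloneqq(y_\xi,\phi)_H$ solves
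\[
\dot z_\xi=-q_\xi z_\xi+g_\xi,\qquad g_\xi\coloneqq\langle f_\xi,\phi\rangle_{V',V}.
\]
If the interval is bounded, we extend~$g_\xi$ by zero. Sequences which share their first~$n$ letters give the same absorption up to time~$t_n$. So, by Definition~\ref{D:strat}, Lemma~\ref{L:scalar} applies. It gives~$\xi$ such that
\begin{equation}\label{pde-low}
\max_{t\in[t_n,t_n+\sigma]}\norm{y_\xi(t)}H\norm{\phi(t)}H\ge c\,\rme^{-\overline\mu(t_n-s)}|(y_0,\phi(s))_H|,\qquad c\coloneqq\frac{\kappa}{\norm\chi{L^1(\bbR)}},
\end{equation}
for all~$n$ such that~$\phi$ is defined up to time~$t_n+\sigma$.

(i) Fix~$s$ and~$n$. Take unit vectors~$y_0,\phi_1\in H$ and $\phi(t)\coloneqq U(t_n+\sigma,t)^*\phi_1$. By~\eqref{energy}, the left side of~\eqref{pde-low} is at most~$C\rme^{\gamma(t_n-s)}$, with~$C$ independent of~$s$, $n$, $y_0$, and~$\phi_1$. Taking the supremum over~$y_0$ and~$\phi_1$, we obtain
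\[
\norm{U(t_n+\sigma,s)}{\clL(H)}\le c^{-1}C\rme^{(\gamma+\overline\mu)(t_n-s)}\qquad\text{for all }s\ge0,\ n\ge0.
\]
By~\eqref{energy}, a bound of the same form holds at all times~$t\ge s$. Hence~$\beta\le\gamma+\overline\mu$.

(ii) Let~$T$ be a period. The operator~$U(T,0)$ is compact by~\eqref{smooth}, and its spectral radius is~$\rme^{\beta T}$ by Gelfand's formula. We use the Krein--Rutman theorem~\cite[Thm.~19.2]{Deimling85}: if a compact operator on~$H$ preserves nonnegativity and has positive spectral radius, then this radius is an eigenvalue with a nonnegative eigenfunction. Thus $U(T,0)^*\phi_0=\rme^{\beta T}\phi_0$ for some nonzero~$\phi_0\ge0$. The function
\[
\phi(t)\coloneqq\rme^{-\beta kT}U(kT,t)^*\phi_0,\qquad kT\ge t,
\]
does not depend on the integer~$k$. It solves the adjoint equation on~$[0,\infty)$, and $\norm{\phi(t)}H\le C\rme^{-\beta t}$. Since~$(y_0,\phi_0)_H>0$, the claim follows from~\eqref{pde-low}.
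\end{proof}

\section{Stabilization}\label{S:stab}
In this section Assumption~\ref{A:dev} holds.

\subsection{A predictor which ignores the unknown absorption}
Fix a gain~$\lambda>0$, and set~$u=0$ on~$[s-\tau,s)$. At each time~$t\ge s$ we solve, on~$(t,t+\tau)$,
\begin{subequations}\label{feed}
\begin{equation}\label{feed-Y}
\dot Y+AY+\Arc Y+1_{(t,t+\theta)}qY=Bu(\cdot-\tau),\qquad Y(t)=Jy(t),
\end{equation}
and we put
\begin{equation}\label{feed-u}
p(t+\tau)\coloneqq Y(t+\tau),\qquad u_j(t)\coloneqq-\frac{\lambda}{v_1|\omega_j^1|}\int_{\omega_j^1}p(t+\tau)\rmd x.
\end{equation}
\end{subequations}
This is the predictor of~\cite[Sect.~4]{KunRod25} with two changes. The absorption is replaced by zero where it is unknown, and the observer is replaced by~$Jy(t)$. The state enters only through the output~$Wy(t)$.

With~$p\coloneqq0$ on~$[s,s+\tau)$, the forcing in~\eqref{sys} is
\begin{equation}\label{f-p}
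f(t)=Bu(t-\tau)=-\lambda v_1^{-1}P_\clU p(t),\qquad t\ge s.
\end{equation}
By Duhamel's formula,
\begin{equation}\label{volterra}
p(t)=\widetilde U(t,t-\tau)Jy(t-\tau)+\int_{t-\tau}^t\widetilde U(t,r)f(r)\rmd r,\qquad t\ge s+\tau,
\end{equation}
where
\[
\widetilde U(t,r)\coloneqq\begin{cases}U(t,t-\ell)U_q(t-\ell,r),&t-\tau\le r\le t-\ell,\\ U(t,r),&t-\ell\le r\le t.\end{cases}
\]
The kernel~$\widetilde U$ is strongly continuous and, by~\eqref{energy}, bounded uniformly in~$q$.

Let $I_n\coloneqq(s+n\tau,s+(n+1)\tau)$. Once~$y$ and~$p$ are known on~$I_{n-1}$, equations~\eqref{f-p} and~\eqref{volterra} form a linear Volterra equation of the second kind for~$p$ on~$I_n$. It has a unique solution by Picard iteration, and then~\eqref{sys} gives~$y$ on~$I_n$. So the closed-loop system is well posed, and~$p$ is continuous from~$[s+\tau,\infty)$ into~$H$. The construction of~$f$ up to time~$t+\ell$ involves~$q$ only up to time~$t$. Hence~\eqref{feed} defines a strategy.

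\subsection{The closed-loop system}
For~$\mu>0$ we write
\[
\Gamma(\mu)\coloneqq\int_0^\ell\rme^{\mu r}\rmd r=\frac{\rme^{\mu\ell}-1}\mu.
\]

\begin{theorem}\label{T:upper}
Let~$0<\delta\le\infty$, and let the real numbers~$\mu$, $\lambda$, $\gamma$ satisfy
\begin{equation}\label{cond}
0<\mu<\lambda,\qquad\lambda\Gamma(\mu)<1+\frac{\lambda-\mu}\delta,\qquad\gamma>\beta-\mu,
\end{equation}
where the fraction is zero if~$\delta=\infty$. Given~$v_1,v_2\in(0,1]$, there exist~$h_0>0$ and~$D\ge1$ with the following property. If Assumption~\ref{A:dev} holds with~$h\le h_0$, then the solution of~\eqref{sys} with the feedback~\eqref{feed} satisfies
\begin{equation}\label{est}
\norm{y(t)}H+\norm{Bu(t-\tau)}H\le D\rme^{\gamma(t-s)}\norm{y_0}H
\end{equation}
for all $t\ge s\ge0$, $y_0\in H$, and~$q\in\clQ_\delta$.
\end{theorem}
\begin{proof}
If we multiply~$y(t)$, $p(t)$, and~$f(t)$ by~$\rme^{-\gamma(t-s)}$, then~\eqref{sys}, \eqref{f-p}, and~\eqref{volterra} hold with~$a+\gamma$ in place of~$a$. This replaces~$\beta$ by~$\beta-\gamma$. So we may assume that~$\gamma=0$ and~$\beta<\mu$. With~$\psi$ as in~\eqref{psi}, define
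\[
N\coloneqq(\psi,|y|)_H,\qquad R\coloneqq(\psi,q|y|)_H,\qquad E\coloneqq(\psi,|y-p|)_H.
\]
These are the weighted mass, the rate at which it is absorbed, and the prediction error. Fix an integer~$k\ge0$, and put~$T\coloneqq s+(k+1)\tau$ and
\[
\clZ\coloneqq\sum_{n=0}^k\bigl(\norm y{L^\infty(I_n;H)}+\norm y{L^2(I_n;V)}+\norm p{L^\infty(I_n;V)}\bigr).
\]
Below, $C$ denotes constants independent of~$k$, $s$, $y_0$, $q$, and~$h$. They depend on the actuators and sensors only through~$v_1$ and~$v_2$.

\smallskip\noindent\emph{Step 1: parabolic smoothing.} We show that~$\clZ$ is finite and that
\begin{equation}\label{step1}
\clZ\le C\norm{y_0}H+C\int_s^T(N+E)\rmd t.
\end{equation}
Let $X_n\coloneqq\norm y{L^1(I_n;H)}+\norm p{L^1(I_n;H)}$ for~$n\ge0$. Put $X_{-1}\coloneqq\norm{y_0}H$, and~$X_n\coloneqq0$ for~$n<-1$. By~\eqref{f-p}, $\norm{f(t)}H\le C\norm{p(t)}H$.

For~$n\ge1$, we apply~\eqref{energy} starting from a time~$r\in I_{n-1}$ with $\norm{y(r)}H\le\tau^{-1}X_{n-1}$. For~$n=0$, we start from~$r=s$. This gives
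\[
\norm y{L^\infty(I_n;H)}+\norm y{L^2(I_n;V)}\le C(X_{n-1}+X_n).
\]
Recall that~$p=0$ on~$I_0$. By~\eqref{volterra} and the last estimate,
\[
\norm p{L^\infty(I_n;H)}\le C(X_{n-2}+X_{n-1}+X_n).
\]
For~$t\ge s+\tau$, the value~$p(t)$ is the final state of the predictor started at time~$t-\tau$, whose equation contains no absorption on~$(t-\ell,t)$. Using~\eqref{energy} up to time~$t-\ell$ and~\eqref{smooth} afterwards, we find
\[
\norm{p(t)}V\le C\bigl(\norm{y(t-\tau)}H+\norm p{L^\infty((t-\tau,t);H)}\bigr).
\]
Hence $\norm p{L^\infty(I_n;V)}\le C(X_{n-3}+\dots+X_n)$. Summing over~$n$ gives
\[
\clZ\le C\norm{y_0}H+C\int_s^T\bigl(\norm yH+\norm pH\bigr)\rmd t<\infty.
\]
We apply~\eqref{psi-int} to~$y(t)$ and to~$p(t)$, and use $(\psi,|p|)_H\le N+E$. The last integral is then at most $\varepsilon\max\{\tau,\tau^{1/2}\}\clZ+C_\varepsilon\int_s^T(2N+E)\rmd t$. A sufficiently small~$\varepsilon$ yields~\eqref{step1}.

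\smallskip\noindent\emph{Step 2: the prediction error.} Let~$t\ge s+\tau$. We use Duhamel's formula for~$y$ with~$U_q$ on~$(t-\tau,t-\ell)$, and with~$U$ and the forcing~$f-qy$ on~$(t-\ell,t)$. Subtracting the result from~\eqref{volterra}, we obtain
\[
p(t)-y(t)=\widetilde U(t,t-\tau)(J-\Id)y(t-\tau)+\int_{t-\ell}^tU(t,r)q(r)y(r)\rmd r.
\]
By~\eqref{psi-bd}, \eqref{sens}, and~\eqref{psi-contr}, for almost every such~$t$,
\[
E(t)\le Ch\norm{y(t-\tau)}V+\int_{t-\ell}^t\rme^{\mu(t-r)}R(r)\rmd r.
\]
On~$I_0$ we have~$p=0$ and~$f=0$, so that $E=N\le C\norm{y_0}H$. By Fubini's theorem,
\begin{equation}\label{step2}
\int_s^TE\rmd t\le\Gamma(\mu)\int_s^TR\rmd t+C\norm{y_0}H+Ch\clZ.
\end{equation}

\smallskip\noindent\emph{Step 3: the mass balance.} By~\eqref{f-p} and~\eqref{act},
\[
(\psi,\sgn(y)f)_H\le\lambda(E-N)+Ch\norm\psi V\bigl(\norm yV+\norm pV\bigr).
\]
By~\eqref{psi-bd} and the Cauchy--Schwarz inequality on each~$I_n$, the integral of the last term over~$(s,T)$ is at most~$Ch\clZ$. So Lemma~\ref{L:kato} gives
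\[
\int_s^T\bigl((\lambda-\mu)N+R\bigr)\rmd t\le\lambda\int_s^TE\rmd t+C\norm{y_0}H+Ch\clZ.
\]
Inserting~\eqref{step2}, we arrive at
\begin{equation}\label{step3}
\int_s^T\bigl((\lambda-\mu)N+(1-\lambda\Gamma(\mu))R\bigr)\rmd t\le C\norm{y_0}H+Ch\clZ.
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.} The integrand in~\eqref{step3} is at least~$c(N+R)$, with~$c>0$ depending only on~$\lambda$, $\mu$, $\ell$, and~$\delta$. This is clear if~$\lambda\Gamma(\mu)<1$. Otherwise~\eqref{cond} forces~$\delta<\infty$, and~$R\le\delta N$ shows that we can take
\[
c=\frac{\lambda-\mu-\delta(\lambda\Gamma(\mu)-1)}{1+\delta}>0.
\]
Combining~\eqref{step1}, \eqref{step2}, and~\eqref{step3}, we get
\[
\clZ\le C_0\norm{y_0}H+C_0h\clZ,
\]
with~$C_0>0$ independent of~$k$, $s$, $y_0$, $q$, and~$h$. For~$h\le h_0\coloneqq(2C_0)^{-1}$ it follows that $\clZ\le2C_0\norm{y_0}H$. Since~$k$ is arbitrary, this and~\eqref{f-p} prove~\eqref{est}.
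\end{proof}

\begin{remark}
Suppose that~$\gamma<0$ and that~$Jy(t)$ in~\eqref{feed-Y} is replaced by~$Jy(t)+\zeta(t)$, with a measurement error $\zeta\in L^\infty((s,\infty);H)$. If~$\zeta$ vanishes outside~$I_0$, it adds a bounded term to~\eqref{volterra} on~$I_1$ only. The proof then applies with $\norm{y_0}H+\norm\zeta{L^\infty(I_0;H)}$ in place of~$\norm{y_0}H$. In general, the response to~$1_{I_n}\zeta$ from the zero state is that of the system started at time~$s+n\tau$. By linearity, summing a geometric series gives
\[
\norm{y(t)}H\le D\rme^{\gamma(t-s)}\norm{y_0}H+D'\norm\zeta{L^\infty((s,\infty);H)},
\]
with~$D'$ independent of~$s$ and~$q$.
\end{remark}

\section{The delay threshold}\label{S:threshold}
For~$\delta=\infty$, the bounds of the last two sections meet.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:dom} and~\ref{A:coef} hold, let~$0\le\theta<\tau$, and put~$\ell=\tau-\theta$ and $\gamma_*=\beta-\ell^{-1}\ln2$.
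\begin{enumerate}[label=\rm(\roman*)]
\item If~$\gamma<\gamma_*$, no strategy achieves~$\gamma$ on~$\clQ_\infty$. This is already so on~$\clQ_\delta$ for some finite~$\delta$.
\item If~$\gamma>\gamma_*$, the feedback~\eqref{feed} with the gain~$\lambda=\ell^{-1}\ln2$ achieves~$\gamma$ on~$\clQ_\infty$, provided Assumption~\ref{A:dev} holds with fixed~$v_1,v_2$ and sufficiently small~$h$.
\item System~\eqref{sys} is stabilizable on~$\clQ_\infty$ if and only if~$\beta\ell<\ln2$.
\item Let~$(a,b)$ be periodic in time and~$\beta\ell>\ln2$. For every strategy on~$\clQ_\infty$ and every~$y_0\in H$ which is positive almost everywhere, there is a smooth bounded~$q=q(t)\ge0$ such that the solution starting at~$s=0$ satisfies $\limsup_{t\to\infty}t^{-1}\ln\norm{y(t)}H>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Theorem~\ref{T:lower}, take~$\sigma$ small and a smooth pulse~$\chi\ge0$ with a large integral. Then~$\kappa$ is close to~$1$, and~$\overline\mu$ is as close to~$\ell^{-1}\ln2$ as we wish. This proves~(i), with~$\delta=\max\chi$, and also~(iv).

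For~(ii), choose~$\mu\in(0,\lambda)$ with~$\gamma>\beta-\mu$. Since~$\Gamma$ is increasing,
\[
\lambda\Gamma(\mu)<\lambda\Gamma(\lambda)=\rme^{\lambda\ell}-1=1.
\]
So~\eqref{cond} holds with~$\delta=\infty$, and Theorem~\ref{T:upper} applies.

Assumption~\ref{A:dev} can be met for every~$h>0$; see Section~\ref{S:sat}. Hence, by~(i) and~(ii), a negative exponent is achievable exactly when~$\gamma_*<0$. This is~(iii).
\end{proof}

For~$\beta>0$, statement~(iii) also says how long a forecast must be: stabilization is possible exactly when $\theta>\tau-\beta^{-1}\ln2$. As~$\theta\nearrow\tau$ we have~$\gamma_*\to-\infty$, in agreement with the arbitrary decay rates available in~\cite{KunRod25} with a complete forecast.

When the size of the absorption is restricted, we obtain two-sided bounds.

\begin{theorem}\label{T:delta}
Let~$\beta>0$ and~$0<\delta<\infty$. System~\eqref{sys} is stabilizable on~$\clQ_\delta$, by the feedback~\eqref{feed} with a suitable gain and small~$h$, if
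\begin{equation}\label{delta-suf}
\beta\ell<\ln\bigl(1+\max\{1,\tfrac\beta\delta\}\bigr).
\end{equation}
It is not stabilizable on~$\clQ_\delta$ if
\begin{equation}\label{delta-nec}
\beta\ell\ge\ln\bigl(2+\tfrac{2\beta}\delta\bigr)+\tfrac\beta\delta\ln\bigl(1+\tfrac\delta\beta\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Condition~\eqref{delta-suf} means that $\min\{\beta,\delta\}\Gamma(\beta)<1$. Hence $\min\{\mu,\delta\}\Gamma(\mu)<1$ for some~$\mu>\beta$. If~$\mu\Gamma(\mu)<1$, take $\mu<\lambda<\Gamma(\mu)^{-1}$. If~$\delta\Gamma(\mu)<1$, take~$\lambda$ large. In both cases~\eqref{cond} holds for any $\gamma\in(\beta-\mu,0)$, and Theorem~\ref{T:upper} applies.

Now assume~\eqref{delta-nec}. Put~$x\coloneqq\delta/\beta$, $\sigma\coloneqq\delta^{-1}\ln(1+x)$, and $\chi\coloneqq\delta1_{(0,\sigma)}$. Then~$2/\kappa=2+2/x$, and~\eqref{delta-nec} reads $\beta(\ell-\sigma)\ge\ln(2/\kappa)$. Further,
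\[
\beta\sigma=x^{-1}\ln(1+x)\le\ln(2+2/x),
\]
because the middle term is at most~$1<\ln4$ for~$x\le1$, and at most~$\ln2$ for~$x\ge1$. Thus~$\sigma\le\ell/2$ and~$\overline\mu\le\beta$. By Theorem~\ref{T:lower}, no negative exponent is achievable.
\end{proof}

The right sides of~\eqref{delta-suf} and~\eqref{delta-nec} differ by at most~$1+\ln2$, and both tend to~$\ln2$ as~$\delta\to\infty$. As~$\delta\to0$, both are~$\ln(\beta/\delta)+O(1)$. So, for large~$\beta\ell$, the largest tolerable uncertainty in the reaction coefficient is~$\beta\rme^{-\beta\ell}$, up to absolute constant factors.

Since the constants in Theorem~\ref{T:main}(ii) do not depend on the size of~$q$, the linear feedback also works globally for semilinear equations.

\begin{corollary}\label{C:nonlin}
Let~$\theta=0$ and~$\gamma>\beta-\tau^{-1}\ln2$, and take the feedback of Theorem~\ref{T:main}{\rm(ii)}. Let $F\colon\Omega\times\bbR_+\times\bbR\to\bbR$ be measurable. Suppose that $w\mapsto F(x,t,w)$ is Lipschitz on bounded sets, uniformly in~$(x,t)$, and that~$wF(x,t,w)\ge0$. Then, for every~$s\ge0$ and~$y_0\in L^\infty(\Omega)$, the closed-loop system
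\[
\dot y+Ay+\Arc y+F(\cdot,t,y)=Bu(t-\tau),\qquad y(s)=y_0,
\]
has a unique solution which is essentially bounded on~$\Omega\times(s,T)$ for all~$T>s$. It satisfies~\eqref{est}, with~$D$ independent of~$F$.
\end{corollary}
\begin{proof}
For~$\theta=0$, equation~\eqref{volterra} does not involve~$q$. So the forcing~$f$ on~$I_n$ is determined by the earlier intervals. It is essentially bounded, since the range of~$B$ is a finite-dimensional space of bounded functions.

Suppose that $y(s+n\tau)\in L^\infty(\Omega)$. Truncate the last argument of~$F$ at~$\pm K$. The truncated function~$F_K$ is globally Lipschitz, satisfies the sign condition, and vanishes at~$w=0$. The corresponding equation has a unique solution on~$I_n$. This solution satisfies~\eqref{sys} with the bounded nonnegative coefficient~$F_K(\cdot,t,y)/y$, defined as zero where~$y=0$. By the weak maximum principle,
\[
\norm y{L^\infty(\Omega\times I_n)}\le\rme^{\tau\norm a{L^\infty}}\bigl(\norm{y(s+n\tau)}{L^\infty(\Omega)}+\tau\norm f{L^\infty(\Omega\times I_n)}\bigr).
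\]
So the truncation is inactive for large~$K$, and existence and uniqueness follow by induction on~$n$.

Up to any time~$T$, the solution coincides with that of the linear closed-loop system for $q=1_{(s,T)}F(\cdot,t,y)/y\in\clQ_\infty$. Hence~\eqref{est} holds.
\end{proof}

For example, the Allen--Cahn equation $\partial_ty-\nu\Delta y=\rho y-y^3$, with~$\rho>0$ and Neumann conditions, has~$\beta=\rho$. It is exponentially stabilized to zero, from all bounded initial states, by one linear feedback whenever~$\rho\tau<\ln2$. The restriction on the delay is sharp for the whole class of unknown nonlinearities in Corollary~\ref{C:nonlin}, since that class contains~$F=q(x,t)w$ for every~$q\in\clQ_\infty$. We do not claim sharpness for a single known nonlinearity.

\section{Satisfiability of the assumptions}\label{S:sat}
Assumption~\ref{A:dev} can be met for all~$h$, $v_1$, and~$v_2$. Indeed, split~$\Omega$ into simplices and intersect these with a fine cubic grid to obtain the cells. In each cell take, as one actuator and one sensor, homothetic copies of the cell with ratios~$v_1^{1/d}$ and~$v_2^{1/d}$.

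In a box one can instead repeat a fixed pattern of actuators and sensors, rescaled, in each of~$M^d$ congruent subboxes, as in~\cite[Sect.~6]{KunRod25}. Then~$v_1$ and~$v_2$ do not depend on~$M$, and~$h$ is proportional to~$M^{-1}$. The operator in~\eqref{f-p} is the scaled orthogonal projection used there. The difference is that its gain is now set to~$(v_1\ell)^{-1}\ln2$, instead of being taken sufficiently large.

As an illustration, consider the equation simulated in~\cite[Sect.~7]{KunRod25}. It is posed in the unit square with Neumann conditions, and its reaction coefficient is
\[
-\tfrac32+x_1-|\sin(6t+x_1)|\ge-\tfrac52.
\]
Suppose that only this lower bound and the convection are known, so that~$a=-\frac52$. Then $U(t,r)1_\Omega=\rme^{\frac32(t-r)}1_\Omega$. The maximum principle and the usual smoothing from~$L^2$ to~$L^\infty$ give~$\beta=\frac32$. Without a forecast, the threshold is therefore $\frac23\ln2\approx0.46$. The delay~$\tau=0.1$ compensated in~\cite{KunRod25} lies below it, so with enough actuators and sensors no further knowledge of the reaction is needed. The theorem does not say whether the eight actuators and eight sensors used there suffice.

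\section{Concluding remarks}\label{S:concl}
When only a lower bound for the future reaction coefficient is available, the best that feedback can guarantee is to halve the state, relative to the free growth, once in every period of length~$\ell$. A linear predictor which assumes that no absorption will occur comes arbitrarily close to this rate. Nonlinear control, full-state measurement, and identification of the past of~$q$ do not improve the infimum.

Some questions remain open. We have not determined the exact threshold for finite~$\delta$, nor whether the exponent~$\gamma_*$ itself is achieved. The proof gives no sharp information on the number of actuators needed as~$\beta\ell\nearrow\ln2$. Finally, the convection has been assumed known in advance. An error in its forecast has no sign, so the mass balance of Section~\ref{S:stab} does not apply to it.

\appendix
\section*{Appendix}
We show that Theorem~\ref{T:main} has no counterpart for perturbations which are dissipative only in the sense of the Hilbert space~$H$. Let~$\alpha_1\le\alpha_2$ be the first two eigenvalues of~$A$, with orthonormal eigenfunctions~$e_1,e_2$. Take~$\Arc=-\rho\Id$ with~$\rho>\alpha_2$, so that~$\beta=\rho-\alpha_1$. In Definition~\ref{D:strat}, replace~$\clQ_\infty$ by the class of bounded measurable functions $q\colon\bbR_+\to\clL(H)$ with~$(q(t)z,z)_H\ge0$. Every free solution still satisfies $\norm{y(t)}H\le\rme^{\beta(t-s)}\norm{y_0}H$. Nevertheless, the system is not stabilizable for any~$\ell>0$.

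To see this, let~$s=0$, $y_0=e_1$, and~$\sigma=\ell/2$. With~$t_n$ as in~\eqref{pulses}, put $\varpi_\xi\coloneqq\frac{2\pi}\ell\sum_n\xi_n1_{(t_n,t_n+\sigma)}$ and
\[
q(t)w\coloneqq(\alpha_2-\alpha_1)(w,e_1)_He_1+\varpi_\xi(t)\bigl((w,e_1)_He_2-(w,e_2)_He_1\bigr).
\]
The second term is skew-symmetric, so~$q$ belongs to the class. For any strategy, the function
\[
z(t)\coloneqq\rme^{-(\rho-\alpha_2)t}\bigl((y(t),e_1)_H+\mathrm i(y(t),e_2)_H\bigr)
\]
solves $\dot z=-\mathrm i\varpi_\xi z+g_\xi$ with~$z(0)=1$, where~$g_\xi$ satisfies the hypotheses of Lemma~\ref{L:scalar}. The pulse is $\chi=\frac{2\pi\mathrm i}\ell1_{(0,\sigma)}$, for which $\kappa=1-\rme^{-\mathrm i\pi}=2$. By~\eqref{scalar-low}, there is~$\xi$ such that
\[
\limsup_{t\to\infty}t^{-1}\ln\norm{y(t)}H\ge\rho-\alpha_2>0.
\]

\end{document}
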